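# A short convergence proof for weighted projections to the positive definite cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Valkonen's unscaled primal-dual interior point method for the problem $\min_{X\ge 0}\|BX-c\|_2$ over symmetric $m\times m$ matrices, where $M:=B^*B$ is invertible with condition number $\kappa$. From a feasible point in the short-step neighbourhood, and with fixed short-step parameters, the method is known to reduce the duality gap by a factor $\rho$ in $O(\sqrt m\,\kappa^2\log\rho^{-1})$ iterations. We give a short, self-contained proof, in which one trace inequality replaces the estimates on the inverse of the Newton operator. For the same algorithm and under the same assumptions, the proof gives the better bound $O(\sqrt{m\kappa}\log\rho^{-1})$. An example for every even $m$ shows that this order is attained.

**Mathematics subject classification:** 90C22, 90C51.

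**Keywords:** semi-definite, interior point, projection, iteration complexity, condition number.

## 1. Introduction

Let $\mathcal S_m$ be the space of real symmetric $m\times m$ matrices, and $\mathcal S_m^+$ its positive semi-definite cone. For an injective linear map $B:\mathcal S_m\to\mathbb R^N$ and a vector $c\in\mathbb R^N$, the weighted projection problem is

$$\min_{X\in\mathcal S_m^+}\|BX-c\|_2. \tag{P}$$

It arises, for instance, when diffusion tensors are fitted to MRI measurements [11]. With $M:=B^*B$ and $C:=B^*c$, it takes the form

$$\min_{X\in\mathcal S_m^+}\tfrac12\langle X,MX\rangle-\langle C,X\rangle. \tag{Q}$$

We work with (Q) for any $C\in\mathcal S_m$ and any self-adjoint $M:\mathcal S_m\to\mathcal S_m$ such that, for some $0<\theta\le\Theta$,

$$\theta\|V\|_F^2\le\langle V,MV\rangle\le\Theta\|V\|_F^2,\quad(V\in\mathcal S_m). \tag{A-M}$$

We write $\kappa:=\Theta/\theta$.

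Valkonen [11] solves (Q) by a path-following method that uses the direction of Alizadeh, Haeberly and Overton [1] and an explicit step length. No scaling of the variables is needed. The main result, [11, Theorem 4.1], concerns feasible starting points in the short-step neighbourhood of width $\gamma\in(0,1)$, with centring parameter $\sigma=1-\gamma/\sqrt m$. It states that $\delta_0^{-1}\log\rho^{-1}$ iterations reduce the duality gap by the factor $\rho$, where

$$\delta_0:=m^{-1/2}\min\Big\{\frac\gamma2,\ \frac{(1-\gamma)^2}{8\kappa^2}\Big\}. \tag{1.1}$$

The difficulty lies in bounding the Newton step when the primal and dual variables $X$ and $S$ do not commute. In [11] this is done through the smallest singular value of the Newton operator. The argument has three parts: an eigenvalue bound for $X+S$, a norm bound for a quotient of two Lyapunov operators, which draws on [2], and a perturbation argument around $M=\Theta I$. We know of no other proof of the theorem.

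The same direction has been studied for other algorithms, by Monteiro [5] for linear semi-definite programs and by Kojima, Shida and Shindoh [4] for monotone complementarity problems. Closest to our argument are the results on its *existence*. Shida, Shindoh and Kojima [8] proved that it exists whenever $X$ and $S$ are positive definite and $XS+SX\ge0$; see also [2, 9], and [6, 10] for other sufficient conditions.

In this paper we bound the inner product $\langle\Delta X,\Delta S\rangle$ of the primal and dual steps directly, by testing the Newton equation against one matrix (Proposition 3.1). The choice of that matrix and the accompanying trace expansion come from the existence proofs just mentioned, in particular that of Todd, Toh and Tütüncü [9]. Our observation is that the same computation, with a non-zero right-hand side retained, does the work of all three estimates of [11]. It does not involve $M$, which enters the step bound only afterwards, through a single factor $\sqrt\kappa$. We thus obtain the theorem, under its original assumptions, with $8\kappa^2$ in (1.1) replaced by $4\sqrt\kappa$. No result of the cited papers is assumed.

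Section 2 fixes the notation and the Newton system. Section 3 contains the trace inequality, and Section 4 the convergence proof. Section 5, which that proof does not use, shows that the order $\sqrt{m\kappa}$ cannot be lowered.

## 2. Optimality conditions and search directions

We use the inner product $\langle U,V\rangle:=\operatorname{tr}(UV)$ on $\mathcal S_m$, the Frobenius norm $\|\cdot\|_F$, and the spectral norm $\|\cdot\|_2\le\|\cdot\|_F$. The symmetric product is $X\circ S:=(XS+SX)/2$. By cyclicity of the trace, the map $V\mapsto X\circ V$ is self-adjoint on $\mathcal S_m$.

Expanding $U$ in an orthonormal eigenbasis of $M$ gives $\|MU\|_F^2\le\Theta\langle U,MU\rangle$. Multiplying this by $\|U\|_F^2\le\theta^{-1}\langle U,MU\rangle$, we get

$$\|U\|_F\|MU\|_F\le\sqrt\kappa\,\langle U,MU\rangle,\quad(U\in\mathcal S_m). \tag{2.1}$$

The optimality conditions of (Q) ask for a pair in the feasible set

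$$L:=\{(X,S)\in\mathcal S_m^+\times\mathcal S_m^+\mid MX-S=C\}$$

with $X\circ S=0$. Progress is measured by the normalised duality gap $\mu:=\langle X,S\rangle/m=\operatorname{tr}(X\circ S)/m$, which is positive when $X,S>0$. For $\sigma\in(0,1)$, the Newton system aiming at $X\circ S=\sigma\mu I$ is

$$\Delta S=M\Delta X,\qquad X\circ\Delta S+S\circ\Delta X=R:=\sigma\mu I-X\circ S. \tag{N}$$

Given a solution, we put $X(\alpha):=X+\alpha\Delta X$ and $S(\alpha):=S+\alpha\Delta S$, as well as $\mu(\alpha):=\langle X(\alpha),S(\alpha)\rangle/m$. Then

$$X(\alpha)\circ S(\alpha)=(1-\alpha)\,X\circ S+\alpha\sigma\mu I+\alpha^2\,\Delta X\circ\Delta S. \tag{2.2}$$

## 3. Neighbourhoods of the central path

Let $PV:=V-(\operatorname{tr}V/m)I$, the orthogonal projection onto the matrices of trace zero. For $\gamma\in(0,1)$ and $\bullet\in\{F,2\}$, the short-step ($\bullet=F$) and semi-long-step ($\bullet=2$) neighbourhoods of [11] are

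$$\mathcal N_\bullet(\gamma):=\{(X,S)\mid X,S>0,\ \|P(X\circ S)\|_\bullet\le\gamma\mu\}.$$

Since $X\circ S=\mu I+P(X\circ S)$, any symmetric $X,S$ satisfy

$$\|P(X\circ S)\|_\bullet\le\gamma\mu\quad\Longrightarrow\quad X\circ S\ge(1-\gamma)\mu I. \tag{3.1}$$

The same orthogonal decomposition gives

$$\|R\|_F^2=(1-\sigma)^2m\mu^2+\|P(X\circ S)\|_F^2. \tag{3.2}$$

The next inequality carries the whole analysis. It is a matrix version, with a factor of two lost, of the scalar inequality $4xs\,uv\le(xv+su)^2$, familiar from the theory of linear complementarity problems [3].

**Proposition 3.1.** *Let $X,S>0$ satisfy $X\circ S\ge\lambda I$ for some $\lambda>0$. Then*

$$2\lambda\langle U,V\rangle\le\|X\circ V+S\circ U\|_F^2,\quad(U,V\in\mathcal S_m).$$

*Proof.* Choose $Y\in\mathcal S_m$ with $X\circ Y=U$. In an orthonormal eigenbasis of $X$, with eigenvalues $x_j>0$, this is the matrix $Y_{jk}=2U_{jk}/(x_j+x_k)$. Testing $W:=X\circ V+S\circ U$ against $Y$ gives

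$$\langle Y,W\rangle=\langle U,V\rangle+\langle S\circ Y,X\circ Y\rangle.$$

We multiply out the last term:

$$\langle S\circ Y,X\circ Y\rangle=\tfrac12\operatorname{tr}(S\,YXY)+\tfrac12\operatorname{tr}\big(Y(X\circ S)Y\big)\ge\tfrac\lambda2\|Y\|_F^2.$$

Here the first trace is non-negative because $S\ge0$ and $YXY\ge0$. Therefore

$$\langle U,V\rangle\le\|Y\|_F\|W\|_F-\tfrac\lambda2\|Y\|_F^2\le\frac{\|W\|_F^2}{2\lambda}.\qquad\square$$

## 4. The method and its convergence

Throughout this section, (A-M) holds, $\gamma\in(0,1)$, and $\bullet\in\{F,2\}$. We first bound the Newton step.

**Lemma 4.1.** *If $(X,S)\in\mathcal N_\bullet(\gamma)$ and $\sigma\in(0,1)$, then* (N) *has a unique solution, and*

$$0<\|\Delta X\|_F\|\Delta S\|_F\le\frac{\sqrt\kappa\,\|R\|_F^2}{2(1-\gamma)\mu}. \tag{4.1}$$

*Proof.* Let $AU:=X\circ MU+S\circ U$, so that (N) amounts to $A\Delta X=R$. By (2.1), (3.1) and Proposition 3.1,

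$$\|U\|_F\|MU\|_F\le\sqrt\kappa\,\langle U,MU\rangle\le\frac{\sqrt\kappa\,\|AU\|_F^2}{2(1-\gamma)\mu},\quad(U\in\mathcal S_m).$$

Hence $A:\mathcal S_m\to\mathcal S_m$ is injective, and so bijective. Taking $U=\Delta X$ gives the upper bound. The product is positive because $R\neq0$ by (3.2). □

The step length prescribed in [11] is

$$\bar\alpha:=\min\Big\{1,\ \frac{\sigma\gamma\mu}{2\|\Delta X\|_F\|\Delta S\|_F}\Big\}. \tag{4.2}$$

Its effect follows from (2.2) by the usual path-following calculation, as in [7, 11].

**Lemma 4.2.** *Let $(X,S)\in\mathcal N_\bullet(\gamma)\cap L$, and let $\sigma\in(0,1)$ satisfy $\sigma\gamma/m\le1-\sigma$. Then*

$$(X(\bar\alpha),S(\bar\alpha))\in\mathcal N_\bullet(\gamma)\cap L\quad\text{and}\quad\mu(\bar\alpha)\le\big(1-(1-\sigma)\bar\alpha/2\big)\mu.$$

*Proof.* Let $\alpha\in[0,\bar\alpha]$ and $Z:=\Delta X\circ\Delta S$. We have $\operatorname{tr}Z=\langle\Delta X,M\Delta X\rangle\ge0$. Both $\operatorname{tr}Z$ and $\|Z\|_F$ are at most $\|\Delta X\|_F\|\Delta S\|_F$, so by (4.2) both $\alpha\operatorname{tr}Z$ and $\alpha\|Z\|_F$ are at most $\sigma\gamma\mu/2$.

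Put $\nu:=(1-\alpha+\alpha\sigma)\mu>0$. Taking the trace of (2.2) gives

$$\nu\le\mu(\alpha)\le\nu+\frac{\alpha\sigma\gamma\mu}{2m}\le\big(1-(1-\sigma)\alpha/2\big)\mu.$$

Applying $P$ to (2.2) gives

$$\|P(X(\alpha)\circ S(\alpha))\|_\bullet\le(1-\alpha)\gamma\mu+\alpha^2\|Z\|_F\le\gamma\nu\le\gamma\mu(\alpha).$$

In particular, $X(\alpha)\circ S(\alpha)>0$ by (3.1). For every non-zero $y\in\mathbb R^m$, then,

$$(X(\alpha)y)^T(S(\alpha)y)=y^T(X(\alpha)\circ S(\alpha))y>0.$$

Thus neither $X(\alpha)$ nor $S(\alpha)$ is singular for any $\alpha\in[0,\bar\alpha]$, and by continuity both stay positive definite. Finally, $MX(\alpha)-S(\alpha)=C$ because $\Delta S=M\Delta X$. □

The condition on $\sigma$ is the same as $0<\sigma\le m/(m+\gamma)$. We can now state the algorithm of [11] and its convergence theorem.

**Algorithm 4.1** ([11]). The data are a tolerance $\underline\mu>0$, parameters $\gamma\in(0,1)$ and $\sigma\in(0,m/(m+\gamma)]$, and a pair $(X^0,S^0)\in\mathcal N_\bullet(\gamma)\cap L$. Write $\mu^i:=\langle X^i,S^i\rangle/m$. For $i=0,1,\dots$:

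1. Solve (N) at $(X^i,S^i)$, and compute $\bar\alpha$ from (4.2).
2. Set $(X^{i+1},S^{i+1}):=(X^i+\bar\alpha\Delta X,\ S^i+\bar\alpha\Delta S)$.
3. Stop if $\mu^{i+1}<\underline\mu$.

Statements about all indices $i$ refer to the sequence obtained by omitting the stopping test.

**Theorem 4.1.** *Assume* (A-M). *Let $\gamma\in(0,1)$, $\sigma=1-\gamma/\sqrt m$, and $(X^0,S^0)\in\mathcal N_F(\gamma)\cap L$. Then Algorithm 4.1 is well defined, its iterates stay in $\mathcal N_F(\gamma)\cap L$, and $\mu^{i+1}\le(1-\delta)\mu^i$, where*

$$\delta:=m^{-1/2}\min\Big\{\frac\gamma2,\ \frac{(1-\gamma)^2}{4\sqrt\kappa}\Big\}.$$

*Consequently*

$$\mu^i<\underline\mu\quad\text{for}\quad i>\delta^{-1}\log(\mu^0/\underline\mu).$$

*For $\gamma=1/2$, this condition reads $i>16\sqrt{m\kappa}\,\log(\mu^0/\underline\mu)$.*

*Proof.* We have $\sigma\gamma/m\le\gamma/\sqrt m=1-\sigma$. By Lemmas 4.1 and 4.2 and induction, all iterates exist and lie in $\mathcal N_F(\gamma)\cap L$. At each of them, (3.2) gives $\|R\|_F^2\le2\gamma^2\mu^2$, and (4.1) becomes

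$$\|\Delta X\|_F\|\Delta S\|_F\le\frac{\sqrt\kappa\,\gamma^2\mu}{1-\gamma}.$$

Inserting this in (4.2) and using $\sigma\ge1-\gamma$, we find

$$\frac{(1-\sigma)\bar\alpha}{2}\ge\frac{\gamma}{2\sqrt m}\min\Big\{1,\ \frac{(1-\gamma)^2}{2\gamma\sqrt\kappa}\Big\}=\delta.$$

Lemma 4.2 now gives $\mu^{i+1}\le(1-\delta)\mu^i$, and so $\mu^i\le e^{-\delta i}\mu^0$. □

Since $\kappa\ge1$, we have $\delta\ge\delta_0$ for the constant in (1.1). Theorem 4.1 therefore contains [11, Theorem 4.1], including its bound $32\sqrt m\,\kappa^2\log(\mu^0/\underline\mu)$ for $\gamma=1/2$.

**Remark 4.1** (The semi-long-step neighbourhood). Let $(X^0,S^0)\in\mathcal N_2(\gamma)\cap L$, and take any $\sigma\in(0,m/(m+\gamma)]$. On $\mathcal N_2(\gamma)$ we have $\|P(X\circ S)\|_F^2\le m\gamma^2\mu^2$, so (3.2) gives $\|R\|_F^2\le2m\mu^2$. By (4.1) and (4.2), $\bar\alpha\ge\sigma\gamma(1-\gamma)/(2m\sqrt\kappa)$. Lemma 4.2 then shows that

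$$\mu^i<\underline\mu\quad\text{for}\quad i>\frac{4m\sqrt\kappa}{\sigma(1-\sigma)\gamma(1-\gamma)}\log(\mu^0/\underline\mu).$$

This recovers [11, Remark 4.1], again with $\sqrt\kappa$ in place of $\kappa^2$.

## 5. A worst-case example

For fixed $\gamma$, the order of the bound in Theorem 4.1 is attained.

**Proposition 5.1.** *Let $m$ be even, $\kappa\ge1$, $\gamma\in(0,1)$, and $\sigma=1-\gamma/\sqrt m$. There are an instance of* (P) *whose operator $M$ has condition number $\kappa$, and a starting pair in $\mathcal N_F(\gamma)\cap L$, such that in Algorithm 4.1*

$$\mu^i<\underline\mu\quad\text{only if}\quad i>\tfrac18\sqrt{m\kappa}\,\log(\mu^0/\underline\mu).$$

*Proof.* Let $D$ be diagonal, with half of its diagonal entries $d_j$ equal to $1$ and half equal to $\sqrt\kappa$. Take $BX:=\operatorname{vec}(D^{1/2}XD^{1/2})$ and $c:=0$. Then $C=0$ and $MX=DXD$. The eigenvalues of $M$ are the products $d_jd_k$, so its condition number is $\kappa$.

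For $t>0$, the pair $(X,S)=(tD^{-1},tD)$ is feasible and has $X\circ S=t^2I$. It therefore lies in $\mathcal N_F(\gamma)\cap L$, with $\mu=t^2$. We start from such a pair. At any pair of this form, (N) is solved by

$$(\Delta X,\Delta S)=-\tfrac12(1-\sigma)(X,S).$$

The next iterate thus has the same form, with $t$ replaced by $(1-s)t$, where $s:=(1-\sigma)\bar\alpha/2\le1/2$.

Since $\|D\|_F\|D^{-1}\|_F\ge m\sqrt\kappa/2$, we have $\|\Delta X\|_F\|\Delta S\|_F\ge\gamma^2\sqrt\kappa\,\mu/8$. By (4.2), $\bar\alpha\le4/(\gamma\sqrt\kappa)$, and hence $s\le2/\sqrt{m\kappa}$. Using $1-s\ge e^{-2s}$ for $s\in[0,1/2]$, we conclude that

$$\mu^{i+1}=(1-s)^2\mu^i\ge e^{-8/\sqrt{m\kappa}}\mu^i.$$

The claim follows by iterating this inequality. □

**Remark 5.1.** The lower bound concerns the step rule (4.2), not the problem (P) or the search direction. In the example, a full step would stay on the central path. It is also a worst-case statement, and does not conflict with the much slower growth in $\kappa$ observed on random instances in [11].
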